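\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\err}{\mathsf{err}}

\title{On exact full conformal prediction intervals for arbitrary learning algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Full conformal prediction gives finite-sample valid prediction regions, but these regions may be impossible to determine exactly, costly to compute, and of the wrong shape. Hong and Nasreddine (2025) overcame the three challenges with a quadratic non-conformity measure that fits nothing to the data. This article constructs a measure from an arbitrary learning algorithm, by applying the algorithm to thresholded responses. For every data set, the full conformal region is an interval of the chosen shape, and it is found exactly with fewer fits than two evaluations of the plausibility function. No convexity, stability, sample splitting, randomization, or grid is involved, and the interval inherits the accuracy of the algorithm. The construction rests on a necessary and sufficient condition for shifted residuals to yield intervals. We also find the least degree of a polynomial measure that is efficient in normal regression with $p$ predictors: $2p+1$ for one-sided intervals and $4p+2$ for bounded ones.
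\end{abstract}

\section{Introduction}

\subsection{Full conformal prediction and its three challenges}

Let a response $Y\in\R$ depend on a vector $X\in\R^p$ of $p\ge1$ predictors through
\begin{equation}
\label{eq:model}
Y=f(X)+\varepsilon,
\end{equation}
where both $f$ and the conditional distribution of the error are unknown. Put $N=n+1$, and let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be exchangeable observations. We want an interval for $Y_N$ computed from $X_N$ and $Z^n=\{Z_1,\ldots,Z_n\}$. All maps and sets below are assumed measurable.

Full conformal prediction (Vovk et al.\ 2005) starts from a \emph{non-conformity measure} $M(B,z)$, a deterministic real function of a bag (multiset) $B$ of $n$ observations and one further observation $z$. Given a candidate response $y$, put $z_N=(x_N,y)$ and $z^N=z^n\cup\{z_N\}$. The \emph{scores} and the \emph{plausibility function} are
\[
\mu_i(y)=M(z^N\setminus\{z_i\},z_i),\quad 1\le i\le N,
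\qquad
\pl(y)=\frac1N\sum_{i=1}^N 1\{\mu_i(y)\ge\mu_N(y)\}.
\]
For $0<\alpha<1$, write $\kappa=\lfloor N\alpha\rfloor$ and $k=N-\kappa$. The conformal prediction region is
\begin{equation}
\label{eq:region}
C_\alpha=\{y:\pl(y)>\kappa/N\}
=\{y:\mu_i(y)\ge\mu_N(y)\text{ for at least $\kappa$ indices } i\le n\}.
\end{equation}
It equals $\R$ when $\kappa=0$, so we assume $\kappa\ge1$ throughout. Since the scores at $y=Y_N$ are exchangeable,
\begin{equation}
\label{eq:valid}
\prob\{Y_N\in C_\alpha\}\ge k/N\ge 1-\alpha,
\end{equation}
and the first inequality is an equality if the scores are almost surely distinct.

Hong and Nasreddine (2025) single out three obstacles to using (\ref{eq:region}). First, it involves infinitely many values of $y$, and (\ref{eq:valid}) need not survive an approximation. Second, each value of $y$ calls for new model fits. Third, $C_\alpha$ may be disconnected, whereas a user typically wants a lower half-line, an upper half-line, or a bounded interval.

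\subsection{Earlier approaches to the three challenges}

The literature can be divided into four groups.

The first group exploits the structure of a particular algorithm. The region can be computed exactly for ridge regression (Vovk et al.\ 2005; Burnaev and Vovk 2014) and for the lasso (Lei 2019), although it need not be an interval. Intervals are guaranteed for studentized least squares (Vovk et al.\ 2019), its kernel version (Vovk et al.\ 2017), convex quantile regression (Gibbs et al.\ 2025), and certain Bayesian working models (Bersson and Hoff 2024; Ashouritaklimi et al.\ 2026). Vovk (2017) obtains half-lines from any measure that increases in $y$ and decreases in each response of the bag, and builds a universally consistent method from histograms. Such monotonicity is a real restriction on the algorithm; see Allen et al.\ (2025).

The second group approximates or modifies the region. Chen et al.\ (2018) round the responses, which preserves validity for any algorithm but does not control the shape. Ndiaye and Takeuchi (2023) locate the endpoints by bisection, assuming that the region is an interval. Further approximations are given by Amann (2025) for stable scores and by Razafindrakoto et al.\ (2026) for kernel methods.

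The third group leaves the full conformal framework. Split conformal prediction (Lei et al.\ 2018) accepts any algorithm, but divides the sample between fitting and calibration. The jackknife+ (Barber et al.\ 2021) avoids that division, and its general coverage guarantee is $1-2\alpha$.

The fourth approach, which is our starting point, uses a very simple measure. Theorems~3--5 of Hong and Nasreddine (2025) give the three shapes in closed form for a quadratic polynomial with five parameters. Apart from a term common to all $i$, its scores are
\begin{equation}
\label{eq:HN}
\mu_i=\beta_2y_i^2+(\beta_1-\eta)y_i+(\gamma+\delta)\sum_{j=1}^p x_{ij}.
\end{equation}
Thus, for fixed parameters, each observation is scored without reference to the others, and nothing is learned about $f$. Those authors leave the construction of a nearly optimal interval for future research. They also regard a general rule for choosing $M$ as difficult to find, and they expect polynomials of higher degree to produce disconnected regions.

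\subsection{Contributions of this article}

Our main result, Theorem~\ref{thm:main}, extends the conclusions of Hong and Nasreddine (2025) from the fixed scores (\ref{eq:HN}) to scores learned by an arbitrary algorithm, such as a neural network or a boosted tree tuned by cross-validation. The measure is deterministic, and the output is the region (\ref{eq:region}) itself. It has the chosen shape for every data set, and its endpoints are order statistics of $n$ explicitly computed numbers. Theorem~\ref{thm:accuracy} bounds its error by that of the algorithm. To our knowledge, earlier results that guarantee the shape of a full conformal region all restrict the algorithm.

We reach the construction by answering three questions.

\begin{enumerate}
\item[(I)] Is there a sharp rule for deciding when residuals yield intervals?
\item[(II)] Does an accurate fit yield an efficient interval even if the effect of one observation on the fit does not vanish as $n$ grows?
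\item[(III)] Can a quadratic polynomial measure be efficient?
\end{enumerate}

Several ingredients are known. Comparing the slope of $\mu_N$ with that of $\mu_i$ is the method of Lei (2019) and Vovk et al.\ (2019). Bersson and Hoff (2024) obtain order-statistic formulas from intervals with a common point. Our two-sided score has the form introduced by Romano et al.\ (2019). Integrating a function of binary vectors over thresholds is the extension of Lov\'asz (1983). It also underlies stack filters (Wendt et al.\ 1986) and the reduction of quantile regression to classification by Langford et al.\ (2006), who prove an error bound for that reduction. Chernozhukov et al.\ (2021) use regressions on thresholded responses in a different conformal score. What we add is that integration over thresholds forces every algorithm to satisfy the rule in Question~(I), and at the same time makes the region exactly computable.

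Section~2 answers the three questions. Section~3 gives the construction and its properties, Section~4 works out three examples, and Section~5 discusses limitations.

\section{Answers to Questions~(I)--(III)}

A \emph{regression rule} is a real function $g(B,x)$ of a bag and a predictor value. We say that $g$ has \emph{influence at most $\lambda$} if changing one response in $B$ from $y'$ to $y''$ always changes $g(B,x)$ by at most $\lambda|y''-y'|$. Two rules $g^-$ and $g^+$ define three measures:
\begin{equation}
\label{eq:measures}
M^+(B,z)=y-g^+(B,x),\qquad M^-(B,z)=g^-(B,x)-y,\qquad M^\circ=\max\{M^+,M^-\}.
\end{equation}
When $g^-=g^+=g$, the last one is the absolute residual $|y-g(B,x)|$. We write $a_{(j)}$ for the $j$-th smallest of $a_1,\ldots,a_n$.

\subsection{The question regarding shape}

\noindent\textbf{Answer to Question (I): Yes. The dividing line is influence one.}

\begin{thm}
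\label{thm:rule}
Suppose $g^-$ and $g^+$ have influence at most $\lambda$, and put $v=\{g^-(z^n,x_N)+g^+(z^n,x_N)\}/2$. If $\lambda\le1$, then $C_\alpha$ is convex for each measure in (\ref{eq:measures}) and every data set. If $\lambda<1$, the following hold.
\begin{enumerate}
\item[(a)] For $M^+$, the equation $\mu_i(y)=\mu_N(y)$ has a unique root $a_i$, and $C_\alpha=(-\infty,a_{(k)}]$.
\item[(b)] For $M^-$, it has a unique root $b_i$, and $C_\alpha=[b_{(\kappa)},\infty)$.
\item[(c)] For $M^\circ$, it has exactly one root $l_i\le v$ and exactly one root $u_i\ge v$ if $\mu_i(v)\ge\mu_N(v)$. Otherwise it has no root, and we put $l_i=\infty$ and $u_i=-\infty$. Then $C_\alpha=[l_{(\kappa)},u_{(k)}]$, a bounded interval, read as empty if $l_{(\kappa)}=\infty$. If $g^-=g^+$, it always contains $v$.
\item[(d)] If the observations are i.i.d.\ and $Y$ has a continuous distribution given $X$, the scores are almost surely distinct and the coverage probability is exactly $k/N$.
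\end{enumerate}
\end{thm}

\begin{proof}
For $i\le n$, the candidate $y$ enters $\mu_i(y)$ only as one response in the bag, so $\mu_i$ is $\lambda$-Lipschitz. The bag used for $\mu_N$ does not involve $y$.

For $M^+$, the function $\mu_N$ has slope one. Hence $\mu_N-\mu_i$ is continuous and increases at rate at least $1-\lambda$. If $\lambda\le1$, it follows that $\pl$ is non-increasing. If $\lambda<1$, then $\mu_N-\mu_i$ is an increasing bijection of $\R$, and $\mu_i(y)\ge\mu_N(y)$ exactly when $y\le a_i$. This holds for at least $\kappa$ indices exactly when $y\le a_{(n+1-\kappa)}=a_{(k)}$. The argument for $M^-$ is symmetric.

For $M^\circ$, we have $\mu_N(y)=\mu_N(v)+|y-v|$. Hence $\mu_N-\mu_i$ increases at rate at least $1-\lambda$ as $y$ moves away from $v$ in either direction. If $\lambda\le1$, then $\pl$ is non-decreasing to the left of $v$ and non-increasing to the right, so $C_\alpha$ is convex. If $\lambda<1$, the set $\{y:\mu_i(y)\ge\mu_N(y)\}$ is either empty or an interval $[l_i,u_i]$ containing $v$. Counting on each side of $v$ gives the formula in (c). If $g^-=g^+$, then $\mu_N(v)=0\le\mu_i(v)$ for all $i$.

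Finally, given $Z^n$ and $X_N$, a tie between $\mu_i$ and $\mu_N$ occurs for at most two values of $Y_N$. It therefore has probability zero, and by exchangeability so does any other tie. This proves (d).
\end{proof}

\noindent\textbf{Remark.} With fixed parameters, the measures in Theorems~3--5 of Hong and Nasreddine (2025) belong to the case $\lambda=0$. By (\ref{eq:HN}), their one-sided scores are positive multiples of $\pm\{y-h(x)\}$ with a fixed linear $h$. Their two-sided score $y^2-h(x)$ is $M^\circ$ for the transformed response $y|y|$, with $g^+=h$ and $g^-=-h$.

\medskip

Adding a fixed function $h(x)$ to a rule does not change its influence. Once such shifts are allowed, the condition is also necessary, even at a single level.

\begin{thm}
\label{thm:necessary}
Fix $n$, $\alpha$, and a rule $g$, and consider only configurations in which the $N$ predictor values are distinct. The measure $|y-g(B,x)-h(x)|$ gives an interval for every function $h$ and every data set if and only if $g$ has influence at most one.
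\end{thm}

\begin{proof}
Sufficiency follows from the proof of Theorem~\ref{thm:rule}, in which the predictors stay fixed. For necessity, suppose the influence bound fails. After relabeling, there are $y'<y''$ such that the bags $B(y)=\{z_2,\ldots,z_n,(x_N,y)\}$ satisfy
\[
\Delta:=|g(B(y''),x_1)-g(B(y'),x_1)|>y''-y'.
\]
Take any $y_1$ and put $v=y''-\Delta$, so that $v<y'<y''$. The values $h(x_1),\ldots,h(x_N)$ can be chosen separately. Choose $h(x_N)$ so that $\mu_N(y)=|y-v|$. For $i=1$ and for $\kappa<i\le n$, choose $h(x_i)$ so that $\mu_i(y')=0$. For $2\le i\le\kappa$, choose it so large that $\mu_i(y'')\ge\Delta$.

Then $v\in C_\alpha$, because $\mu_N(v)=0$. Also $\mu_1(y'')=\Delta=\mu_N(y'')$, so the indices $1,\ldots,\kappa$ put $y''$ in $C_\alpha$. At $y'$ we have $\mu_N(y')>0$, and at most $\kappa-1$ other scores are positive. Hence $y'\notin C_\alpha$.
\end{proof}

\subsection{The questions regarding efficiency}

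In all statements about efficiency, the observations are i.i.d. Let $C^*\subseteq\R^{p+1}$ be a target set with $\prob\{Z_1\in C^*\}=1-\alpha$, and put $C^*(x)=\{y:(x,y)\in C^*\}$. For a region $C$ computed from $Z^n$ and $X_N$, define
\[
d(C)=\prob\{Y_N\in C\,\triangle\, C^*(X_N)\},
\]
where $\triangle$ denotes symmetric difference. This number bounds the mean absolute difference between the coverage probabilities of $C$ and $C^*(X_N)$ conditional on $Z^n$ and $X_N$.

\bigskip

\noindent\textbf{Answer to Question (II): Yes. Any influence below one suffices.}

\begin{thm}
\label{thm:efficiency}
Let $M$ be one of the measures (\ref{eq:measures}), with influence at most $\lambda<1$, and let $Y$ have a continuous distribution given $X$. For any constant $c$, put $\widehat C_c=\{y:M(Z^n,(X_N,y))\le c\}$. Then
\begin{equation}
\label{eq:oracle}
d(C_\alpha)\le 2d(\widehat C_c)+\sqrt{\frac{\alpha(1-\alpha)}N}+\frac1N .
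\end{equation}
Suppose further that $C^*(x)$ is an interval of the shape associated with $M$, of length at least $\epsilon$, and that the conditional density of $Y$ is at least $\phi>0$ within distance $\epsilon$ of its finite endpoints. Let $\err$ be the largest distance between corresponding finite endpoints of $C_\alpha$ and $C^*(X_N)$, with $\err=\infty$ if $C_\alpha$ is empty. Then
\begin{equation}
\label{eq:endpoints}
\E\min\{\epsilon,\err\}\le d(C_\alpha)/\phi .
\end{equation}
\end{thm}

\begin{proof}
Evaluate the scores at $y=Y_N$; they are distinct by Theorem~\ref{thm:rule}(d). Let $S$ be the set of indices of the $k$ smallest scores, $T=\{i\le N:\mu_i\le c\}$, and $O=\{i\le N:Z_i\in C^*\}$. Then $Y_N\in C_\alpha$ exactly when $N\in S$, and $Y_N\in\widehat C_c$ exactly when $N\in T$. By exchangeability,
\[
d(C_\alpha)=\E|S\triangle O|/N,\qquad d(\widehat C_c)=\E|T\triangle O|/N .
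\]
One of $S$ and $T$ contains the other. Therefore
\[
|S\triangle O|\le\bigl|k-|T|\bigr|+|T\triangle O|\le\bigl|k-|O|\bigr|+2|T\triangle O| .
\]
Since $|O|$ is binomial with parameters $N$ and $1-\alpha$, and $0\le k-N(1-\alpha)<1$, taking expectations gives (\ref{eq:oracle}).

For (\ref{eq:endpoints}) we use the shape of $C_\alpha$. If the two intervals meet, their symmetric difference contains the open segment between each pair of corresponding endpoints. If they do not meet, it contains $C^*(X_N)$. In both cases it contains a segment of length $\min\{\epsilon,\err\}$ adjacent to a finite endpoint of $C^*(X_N)$. Given $Z^n$ and $X_N$, the response $Y_N$ falls in that segment with probability at least $\phi\min\{\epsilon,\err\}$.
\end{proof}

\bigskip

\noindent\textbf{Answer to Question (III): No. The least degree is $2p+1$ for a half-line and $4p+2$ for a bounded interval.}

\medskip

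Let $(X,Y)$ be normal with mean $\nu$ and nonsingular covariance matrix $\Sigma$, and let $\theta(x)=\E[Y\mid X=x]$. Let $e\in\{1,2\}$ be the desired number of finite endpoints. Take $C^*(x)=(-\infty,\theta(x)+c]$ if $e=1$ and $C^*(x)=[\theta(x)-c,\theta(x)+c]$ if $e=2$, where $c$ gives coverage $1-\alpha$. (Upper half-lines follow by changing the sign of $Y$.) Call a sequence of measures $M_n$ \emph{efficient at $(\nu,\Sigma)$} if $d(C_\alpha)\to0$ as $n\to\infty$. Degree means total degree in the coordinates of all $N$ observations, and coefficients may depend on $n$ in any way.

\begin{thm}
\label{thm:degree}
\begin{enumerate}
\item[(a)] There are polynomial measures of degree at most $e(2p+1)$ that are efficient at every $(\nu,\Sigma)$ and, for every data set, give a nonempty interval of the desired shape in closed form.
\item[(b)] A sequence of polynomial measures of degree less than $e(2p+1)$ is efficient only on a Lebesgue null set of parameters $(\nu,\Sigma)$.
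\end{enumerate}
\end{thm}

\begin{proof}
(a) Given $B=\{z_1,\ldots,z_n\}$ and $x_N=x$, let $\mathbf X$ have rows $(1,x_j^\top)$, $j\le N$. Put $G=\mathbf X^\top\mathbf X$, $\Delta=\det G$, and $\Gamma=\mathbf X\adj(G)\mathbf X^\top$. If $\Delta>0$, then $H=\Gamma/\Delta$ is an orthogonal projection, so $H_{Nj}^2\le H_{NN}-H_{NN}^2\le1/4$ for $j\le n$. If $\Delta=0$, then $G\adj(G)=0$, whence $\mathbf X\adj(G)=0$ and $\Gamma=0$. Thus
\[
g(B,x)=\frac1{1+\Delta}\sum_{j=1}^n\Gamma_{Nj}y_j
\]
has influence at most $1/2$. Multiplying all predictors by $a\neq0$ multiplies $\Delta$ by $a^{2p}$ and leaves $H$ unchanged, so $\Delta$ and $\Gamma$ are homogeneous polynomials of degree $2p$. Hence $M_n=\{(1+\Delta)(y-g)\}^e$ is a polynomial of degree at most $e(2p+1)$.

The factor $1+\Delta$ is positive and common to all $N$ scores, so Theorem~\ref{thm:rule} applies with $g^-=g^+=g$. The roots solve linear equations, because $g$ is linear in the responses. By the law of large numbers, $\Delta\to\infty$ and $G^{-1}\sum_{j\le n}(1,X_j^\top)^\top Y_j$ converges to the coefficient vector of $\theta$, both in probability. Hence $g(Z^n,X_N)-\theta(X_N)\to0$ in probability. For the corresponding measure in (\ref{eq:measures}) we get $d(\widehat C_c)\to0$, and (\ref{eq:oracle}) gives efficiency.

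(b) Suppose the degrees are at most $r$ and the set of parameters at which $M_n$ is efficient is not null. We show that $r\ge e(2p+1)$.

\emph{Step 1: a limiting polynomial.} A symmetric polynomial in the members of a bag is a combination of sums of monomials over distinct indices. By inclusion--exclusion, it is a polynomial in the power sums of the bag, with degrees preserved. Consequently
\[
\mu_i=Q_n(z_i,\hat s),\qquad \hat s_\omega=\frac1N\sum_{j=1}^N z_j^\omega,\quad 1\le|\omega|\le r,
\]
where $\omega$ is a multi-index. The polynomial $Q_n$ has weighted degree at most $r$ if the coordinates of $z$ have weight one and $\hat s_\omega$ has weight $|\omega|$. Subtracting a term common to all scores, we may assume $Q_n(0,\cdot)=0$. For large $n$ we have $Q_n\ne0$, since $Q_n=0$ gives $d(C_\alpha)=\alpha$.

Give the entries of $\nu$ weight one and those of $\Sigma$ weight two. The normal moment $s_\omega(\nu,\Sigma)$ is then a polynomial of weight $|\omega|$. With new variables $\xi_\omega$ of weight $|\omega|$, put
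\[
R_n(z,\nu,\Sigma,\xi)=c_nQ_n\bigl(z,\,s(\nu,\Sigma)+\xi/\sqrt N\bigr),
\]
where $c_n>0$ makes the coefficient vector of this nonzero polynomial a unit vector. Along a subsequence, $R_n$ converges to a polynomial $R\ne0$ of weighted degree at most $r$ that vanishes at $z=0$. Let $F\ne0$ be the part of $R$ of highest degree in $z$. That degree is positive.

\emph{Step 2: the consequence of efficiency.} Fix $(\nu,\Sigma)$ at which $M_n$ is efficient, and suppress it from the notation. With $\xi_n=\sqrt N(\hat s-s)$, we have $c_n\mu_i=R_n(Z_i,\xi_n)$. By the central limit theorem, $(Z_1,Z_2,\xi_n)$ converges in distribution to a triple of independent normal vectors. The limit has full support, because distinct monomials are linearly independent.

Call an index $i$ accepted if more than $\kappa$ of the $N$ scores are at least $\mu_i$. If $\mu_1>\mu_2$, then index $1$ is not accepted or index $2$ is. By exchangeability,
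\[
\prob\{Z_1\in C^*,\ Z_2\notin C^*,\ \mu_1>\mu_2\}\le2d(C_\alpha)\to0 .
\]
Suppose $R(z_1,\xi)>R(z_2,\xi)$ for some $\xi$, some interior point $z_1$ of $C^*$, and some $z_2\notin C^*$. For large $n$ in the subsequence, the same relations would hold for $R_n$ on a fixed open neighborhood of $(z_1,z_2,\xi)$. That neighborhood has positive probability under the limit law, contradicting the last display. Letting $z_1$ and $z_2$ approach arbitrary boundary points, we conclude that $R(\cdot,\xi)$ is constant on the boundary of $C^*$ for every $\xi$.

The boundary consists of $e$ parallel hyperplanes on which $y-\beta^\top x$ is constant, where $\beta=\Sigma_{xx}^{-1}\Sigma_{xy}$. So $R(\cdot,\xi)$ minus a constant is divisible by the product of their equations. Comparing leading terms shows that $(y-\beta^\top x)^e$ divides $F(\cdot,\xi)$.

\emph{Step 3: counting degrees.} This divisibility says that $\partial_y^jF$ vanishes at $y=\beta^\top x$ for $0\le j<e$. These are rational identities in $(\nu,\Sigma)$. They hold on a set that is not null, so they hold identically. Hence $L^e$ divides $F$ over the field of rational functions of $(\nu,\Sigma,\xi)$, where
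\[
L=\det(\Sigma_{xx})\,y-x^\top\adj(\Sigma_{xx})\Sigma_{xy}.
\]
The determinant of a generic symmetric matrix is irreducible. It does not divide the coefficient in $L$ of the first predictor, which is nonzero and has degree $p-1$ in $\Sigma_{xx}$. Thus the coefficients of $L$ have no common factor, and by Gauss's lemma $L^e$ divides $F$ as a polynomial in all the variables. Since $L$ has weight $2p+1$, we obtain $r\ge e(2p+1)$.
\end{proof}

\section{Proposed strategy}

Theorem~\ref{thm:degree} shows that efficiency requires leaving the quadratic class. Theorem~\ref{thm:necessary} shows that the residuals of an arbitrary algorithm cannot be used as they stand. We therefore convert the algorithm into a rule of influence less than one.

By a \emph{learning algorithm} we mean any function $A(D,x)\in[0,1]$, where $D$ is a bag of $n$ observations with responses in $\{0,1\}$. Every classifier qualifies, and so does every regression method once its output is truncated to $[0,1]$. A program that depends on the order of its input or on a random seed becomes such a function if we sort the input and fix the seed.

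Let $n\ge4$. For a bag $B=\{z_1,\ldots,z_n\}$ and a threshold $t$, let $B^t$ be the bag of pairs $(x_j,1\{y_j>t\})$. We propose the rule
\begin{equation}
\label{eq:gA}
g_A(B,x)=\frac{y_{(2)}+y_{(n-1)}}2+\Bigl(1-\frac1n\Bigr)\sum_{j=2}^{n-2}\bigl(y_{(j+1)}-y_{(j)}\bigr)\Bigl\{A\bigl(B^{y_{(j)}},x\bigr)-\frac12\Bigr\}.
\end{equation}
It imitates the formula for a mean as an integral of tail probabilities. Evaluating (\ref{eq:gA}) takes $n-3$ calls to $A$, so evaluating $\pl(y)$ directly at a single $y$ takes $(n+1)(n-3)$ calls.

\begin{thm}[Main theorem]
\label{thm:main}
Let $A^-$ and $A^+$ be arbitrary learning algorithms, and use $g^\pm=g_{A^\pm}$ in (\ref{eq:measures}). For every data set and every $\alpha$ with $\kappa\ge1$, the following hold.
\begin{enumerate}
\item[(a)] Both rules have influence at most $1-1/(2n)$. Hence the full conformal regions of $M^+$, $M^-$, and $M^\circ$ are, respectively,
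\[
(-\infty,a_{(k)}],\qquad [b_{(\kappa)},\infty),\qquad [l_{(\kappa)},u_{(k)}],
\]
in the notation of Theorem~\ref{thm:rule}. The third is bounded, and it is nonempty if $A^-=A^+$.
\item[(b)] All the numbers $a_i,b_i,l_i,u_i$, and thus the regions at all levels, are determined exactly by at most $(2n+1)(n-3)$ calls to each algorithm, followed by $O(n^2)$ arithmetic operations and comparisons.
\item[(c)] Every finite endpoint lies within $y_{(n)}-y_{(1)}$ of the interval $[y_{(1)},y_{(n)}]$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $A$ be either algorithm, and define
\[
\widetilde A(D,x)=
\begin{cases}
0 & \text{if at most one response in $D$ equals $1$},\\
1 & \text{if at most one response in $D$ equals $0$},\\
\frac12+(1-\frac1n)\{A(D,x)-\frac12\} & \text{otherwise.}
\end{cases}
\]
In the third case the value lies in $[1/(2n),\,1-1/(2n)]$. Because $n\ge4$, changing one response cannot move $D$ between the first two cases. Hence changing one response of $D$ changes $\widetilde A(D,x)$ by at most $1-1/(2n)$.

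The bag $B^t$ is in the first case exactly when $t\ge y_{(n-1)}$, and in the second exactly when $t<y_{(2)}$. It equals $B^{y_{(j)}}$ when $y_{(j)}\le t<y_{(j+1)}$. Therefore
\begin{equation}
\label{eq:integral}
g_A(B,x)=y_{(2)}+\int_{y_{(2)}}^{y_{(n-1)}}\widetilde A(B^t,x)\,dt
=\int_{\R}\bigl[\widetilde A(B^t,x)-1\{t<0\}\bigr]\,dt .
\end{equation}
Now move one response of $B$ from $y'$ to $y''>y'$. The bag $B^t$ is unchanged unless $y'\le t<y''$, and for these $t$ exactly one of its responses changes. So the last integral changes by at most $\{1-1/(2n)\}(y''-y')$, and Theorem~\ref{thm:rule} applies.

(b) Fix $i\le n$, and let $w_1\le\cdots\le w_{n-1}$ be the ordered responses in $z^n\setminus\{z_i\}$. For $b\in\{0,1\}$ and $1\le j\le n-2$, put
\[
A^b_{ij}=\widetilde A\bigl((z^n\setminus\{z_i\})^{w_j}\cup\{(x_N,b)\},\ x_i\bigr).
\]
These numbers do not depend on $y$. Apply (\ref{eq:integral}) to $B=z^N\setminus\{z_i\}$. Whatever the value of $y$, we have $\widetilde A(B^t,x_i)=1$ for $t<w_1$ and $\widetilde A(B^t,x_i)=0$ for $t\ge w_{n-1}$. For $w_j\le t<w_{j+1}$, the value is $A^1_{ij}$ if $t<y$ and $A^0_{ij}$ if $t\ge y$. With $m_j(y)$ denoting the median of $w_j$, $y$, and $w_{j+1}$, this gives
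\begin{equation}
\label{eq:path}
g_A(z^N\setminus\{z_i\},x_i)=w_1+\sum_{j=1}^{n-2}\Bigl[A^1_{ij}\{m_j(y)-w_j\}+A^0_{ij}\{w_{j+1}-m_j(y)\}\Bigr]
\end{equation}
for all $y\in\R$.

Terms with $w_j=w_{j+1}$ vanish. Moreover, $A^1_{i1}=1$ if $w_1<w_2$, and $A^0_{i,n-2}=0$ if $w_{n-2}<w_{n-1}$. So (\ref{eq:path}) needs at most $2(n-3)$ calls for each $i$, and $g_A(z^n,x_N)$ needs $n-3$ more. By (\ref{eq:path}), each $\mu_N-\mu_i$ is a known continuous piecewise linear function with $O(n)$ pieces. Each root is found by scanning the pieces and solving one linear equation, in $O(n)$ operations.

(c) By (\ref{eq:integral}) and (\ref{eq:path}), all fitted values lie in $[y_{(1)},y_{(n)}]$ for every $y$. Thus $|\mu_i(y)|\le y_{(n)}-y_{(1)}$ for $i\le n$. Every root satisfies $y=g^+(z^n,x_N)+\mu_i(y)$ or $y=g^-(z^n,x_N)-\mu_i(y)$, and the claim follows.
\end{proof}

\noindent\textbf{Remark.} Two optional choices reduce the cost. Suppose the responses are first passed through a fixed non-decreasing map with $m$ values. Then $(2n+1)(m-1)$ calls suffice, and the region for the original response, being the preimage of an interval, is an interval (possibly unbounded). Suppose also that the predictor space is divided into $J$ fixed classes and that $A(D,x)$ is trained only on the classes not containing $x$. Each fit is then determined by a class, a threshold, and $b$, so $2J(m-1)$ fits suffice for any $n$.

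\medskip

It remains to show that (\ref{eq:gA}) keeps the accuracy of $A$. Let $\eta_t(x)=\prob\{Y>t\mid X=x\}$. We consider two kinds of target $\theta(x)$, each with an ideal output $\pi_t(x)$ for the algorithm and a constant $K$:
\begin{enumerate}
\item[$\bullet$] the conditional mean, with $\pi_t=\eta_t$ and $K=1$;
\item[$\bullet$] the lower conditional $\tau$-quantile, with $\pi_t=1\{\eta_t>1-\tau\}$ and $K=1/\min\{\tau,1-\tau\}$.
\end{enumerate}
The error of $A$ on the binary problems is measured by
\[
\rho_n=\E\int_{Y_{(2)}}^{Y_{(n-1)}}\bigl|A((Z^n)^t,X_N)-\pi_t(X_N)\bigr|\,dt .
\]
Let $W$ denote the range of $Y_1,\ldots,Y_N$.

\begin{thm}
\label{thm:accuracy}
Suppose the observations are i.i.d.\ and $\E|Y|<\infty$.
\begin{enumerate}
\item[(a)] We have $\E|g_A(Z^n,X_N)-\theta(X_N)|\le\rho_n+5K\,\E[W]/n$.
\item[(b)] Let $A^\pm$ have targets $\theta^\pm$ and errors $\rho_n^\pm$, and let $K$ be the larger of the two constants. Suppose the conditional density of $Y$ is at most $\Lambda$, and let $C^*(x)=[\theta^-(x)-c,\theta^+(x)+c]$ have coverage $1-\alpha$. Then the region of $M^\circ$ satisfies
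\[
d(C_\alpha)\le2\Lambda(\rho_n^-+\rho_n^+)+\frac{20\Lambda K\,\E[W]}n+\sqrt{\frac{\alpha(1-\alpha)}N}+\frac1N .
\]
If $Y$ has finite variance, the last three terms are $O(n^{-1/2})$. The same bound holds for half-lines, with the unused $\rho_n^\pm$ omitted.
\item[(c)] Let $\mathcal P$ be a family of distributions with $0\le Y\le1$ that contains the law of $(X,1\{Y>t\})$, $0\le t<1$, whenever it contains the law of $(X,Y)$. Let $A$ be any regression rule with values in $[0,1]$, and let $\theta$ be the conditional mean. Then
\[
\sup_{\mathcal P}\E|g_A(Z^n,X_N)-\theta(X_N)|\le\sup_{\mathcal P}\E|A(Z^n,X_N)-\theta(X_N)|+\frac5n .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) For both kinds of target,
\[
\theta(x)=\int_\R[\pi_t(x)-1\{t<0\}]\,dt,\qquad \pi_t\le K\eta_t,\qquad 1-\pi_t\le K(1-\eta_t).
\]
By (\ref{eq:integral}), the error is at most $\int_\R|\widetilde A((Z^n)^t,X_N)-\pi_t(X_N)|\,dt$. Between $Y_{(2)}$ and $Y_{(n-1)}$ we have $|\widetilde A-A|\le1/(2n)$, so this range contributes at most $\rho_n+\E[W]/(2n)$ in expectation. Above $Y_{(n-1)}$ we have $\widetilde A=0$, and the contribution is at most
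\[
K\,\E\int_{Y_{(n-1)}}^\infty\eta_t(X_N)\,dt=K\,\E(Y_N-Y_{(n-1)})_+\le K\,\E\bigl[W1\{Y_N>Y_{(n-1)}\}\bigr]\le\frac{2K\,\E[W]}N .
\]
The last step uses exchangeability: at most two of the $N$ responses exceed the second largest of the others. The range below $Y_{(2)}$ is treated in the same way. Adding the three contributions proves (a).

(b) Both $\widehat C_c$ and $C^*(X_N)$ are intersections of two half-lines. Hence
\[
d(\widehat C_c)\le\Lambda\,\E|g^-(Z^n,X_N)-\theta^-(X_N)|+\Lambda\,\E|g^+(Z^n,X_N)-\theta^+(X_N)|,
\]
with only one term in the one-sided case. Combine this with (a) and (\ref{eq:oracle}). Finally, $W^2\le2\sum_{i\le N}(Y_i-\E Y)^2$, so $\E[W]\le\sqrt{2N\operatorname{Var}(Y)}$.

(c) For each $t\in[0,1)$, the bag $(Z^n)^t$ is an i.i.d.\ sample from a member of $\mathcal P$ whose conditional mean is $\eta_t$. So $\rho_n\le\int_0^1\E|A((Z^n)^t,X_N)-\eta_t(X_N)|\,dt$ is at most the supremum on the right. Now apply (a) with $K=1$ and $W\le1$.
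\end{proof}

\noindent\textbf{Remark.} Part (c) applies to every family defined by requiring each $\eta_t$, $0\le t<1$, to lie in a given class of functions, such as a smooth, monotone, sparse, or single-index class. Over such a family, replacing any regression method by its version (\ref{eq:gA}) adds at most $5/n$ to the worst-case mean absolute error.

\section{Illustration}

The three examples below are calculations; no simulation is involved.

\subsection*{Example~A}

Let $n=4$, $\alpha=0.2$, and $x_5=1$, with observations $(8,-1)$, $(1,1)$, $(1,3)$, and $(1,4)$. Here $\kappa=1$. For the absolute residual of least squares through the origin, we have $\mu_5=|y|$, $\mu_1=|17+2y|$, and $\mu_i=|68y_i-y|/67$ for $i=2,3,4$. The region is disconnected and unbounded:
\[
C_\alpha=(-\infty,-17]\cup[-17/3,\infty).
\]
Now let $A^-=A^+$ be the same method, truncated to $[0,1]$, and use $M^\circ$. Formula (\ref{eq:gA}) gives $v=347/268$. The largest of $\mu_1,\ldots,\mu_4$ is $\mu_4=1261/268$ when $y\le-1$, and $\mu_1=39/8$ when $y\ge4$. By Theorem~\ref{thm:main},
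\[
C_\alpha=[v-1261/268,\ v+39/8]\approx[-3.41,\ 6.17].
\]

\subsection*{Example~B}

In (\ref{eq:model}), let $f$ be arbitrary and $0\le Y\le1$. Let $\varepsilon$ be independent of $X$, and let $\varepsilon-\E\varepsilon$ have a bounded, symmetric, unimodal density $\psi$. Take $\theta=f+\E\varepsilon$ and $C^*(x)=[\theta(x)-c,\theta(x)+c]$, with coverage $1-\alpha$. Since $\alpha>0$, the density $\psi$ is bounded away from zero near $\pm c$.

Any prediction region $C$ satisfies
\[
\bigl[1\{y\in C\}-1\{y\in C^*(x)\}\bigr]\bigl[\psi(y-\theta(x))-\psi(c)\bigr]\le0 .
\]
Integrating over $y$ and taking expectations shows that every valid region has mean length at least $2c$.

Use $M^\circ$ with $A^-=A^+=A$. By Theorem~\ref{thm:main}, the interval is nonempty and $\err$ is bounded by a constant. Theorem~\ref{thm:accuracy}(b) and (\ref{eq:endpoints}) then give
\[
\E[\text{length of }C_\alpha]=2c+O(\rho_n+n^{-1/2}).
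\]
If $A$ is universally consistent (see Gy\"orfi et al.\ 2002 for examples), then $\rho_n\to0$ by dominated convergence. Theorem~6 of Hong and Nasreddine (2025) rules out a shortest valid interval at a fixed sample size. Here a single sequence of measures attains the shortest mean length in the limit, for all these models at once.

\subsection*{Example~C}

Now let the error distribution depend on $X$. Suppose $0\le Y\le1$, with a conditional density between $\phi>0$ and $\Lambda$ on $[0,1]$. Let $\hat\eta$ be a binary regression method whose mean squared error for $\eta_t(x)$ is at most $r_n^2$, for all $t$ and almost all $x$. Take
\[
A^+=1\{\hat\eta>\alpha/2\},\qquad A^-=1\{\hat\eta>1-\alpha/2\}.
\]
The targets are the conditional quantiles of orders $1-\alpha/2$ and $\alpha/2$, and $c=0$.

For $0\le t\le1$, the output of $A^\pm$ differs from its ideal value only if $|\hat\eta-\eta_t(x)|\ge\phi|t-\theta^\pm(x)|$. By Markov's inequality,
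\[
\rho_n^\pm\le\int_\R\min\Bigl\{1,\frac{r_n^2}{\phi^2s^2}\Bigr\}\,ds=\frac{4r_n}\phi .
\]
Hence
\[
\E\bigl|\prob\{Y_N\in C_\alpha\mid Z^n,X_N\}-(1-\alpha)\bigr|=O(r_n+n^{-1/2}),
\]
and by (\ref{eq:endpoints}) the endpoints approach the conditional quantiles in probability at the same rate.

For instance, suppose all $\eta_t$ lie in one H\"older ball of order $\beta>0$, and $X$ has a density on the unit cube that is bounded above and away from zero. The truncated local polynomial estimator then satisfies $\prob\{|\hat\eta-\eta_t(x)|\ge s\}\le c_1\exp(-c_2n^{2\beta/(2\beta+p)}s^2)$ for all $s>0$ and almost all $x$ (Audibert and Tsybakov 2007, Theorem~3.2). This gives the usual nonparametric rate $r_n=O(n^{-\beta/(2\beta+p)})$.

\section{Concluding remarks}

Exact determination and control of shape in full conformal prediction do not require a simple or convex learning algorithm. For residual measures it is enough that a prediction move more slowly than any one training response, and integrating over thresholds gives this property to every algorithm. Validity and shape hold however poorly the algorithm performs; its accuracy matters only for efficiency.

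Two limitations remain. First, the algorithm is applied to indicator responses, so $g_A$ generally differs from its fit to the original responses. Theorem~\ref{thm:accuracy}(c) compares the two in the worst case over a family, not at each distribution. Second, without the shortcuts of Section~3, each new predictor value needs about $2n^2$ binary fits. This is less than the cost of a two-point grid for the same measure, but far more than the cost of a measure that fits nothing. We do not know the least number of fits that gives the same guarantees.

\section*{References}
\begin{description}

\item{} Allen, S., Pescara, E.~and Ziegel, J.~(2025). Residual distribution predictive systems. arXiv:2510.26914.

\item{} Amann, N.~(2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.

\item{} Ashouritaklimi, K., Cortinovis, S.~and Caron, F.~(2026). Robust Bayes-assisted conformal prediction. arXiv:2607.04236.

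\item{} Audibert, J.-Y.~and Tsybakov, A.B.~(2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}~35, 608--633.

\item{} Barber, R.F., Cand\`es, E.J., Ramdas, A.~and Tibshirani, R.J.~(2021). Predictive inference with the jackknife+. \emph{Annals of Statistics}~49, 486--507.

\item{} Bersson, E.~and Hoff, P.D.~(2024). Optimal conformal prediction for small areas. \emph{Journal of Survey Statistics and Methodology}~12.

\item{} Burnaev, E.~and Vovk, V.~(2014). Efficiency of conformalized ridge regression. arXiv:1404.2083.

\item{} Chen, W., Chun, K.-J.~and Barber, R.F.~(2018). Discretized conformal prediction for efficient distribution-free inference. \emph{Stat}~7, e173.

\item{} Chernozhukov, V., W\"uthrich, K.~and Zhu, Y.~(2021). Distributional conformal prediction. \emph{Proceedings of the National Academy of Sciences}~118(48).

\item{} Gibbs, I., Cherian, J.J.~and Cand\`es, E.J.~(2025). Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series~B}~87.

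\item{} Gy\"orfi, L., Kohler, M., Krzy\.zak, A.~and Walk, H.~(2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer: New York.

\item{} Hong, L.~and Nasreddine, N.R.~(2025). On some practical challenges of conformal prediction. arXiv:2510.10324.

\item{} Langford, J., Oliveira, R.~and Zadrozny, B.~(2006). Predicting conditional quantiles via reduction to classification. \emph{22nd Conference on Uncertainty in Artificial Intelligence}.

\item{} Lei, J.~(2019). Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}~106, 749--764.

\item{} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J.~and Wasserman, L.~(2018). Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}~113, 1094--1111.

\item{} Lov\'asz, L.~(1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer: Berlin, 235--257.

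\item{} Ndiaye, E.~and Takeuchi, I.~(2023). Root-finding approaches for computing conformal prediction set. \emph{Machine Learning}~112, 151--176.

\item{} Razafindrakoto, D.L., Celisse, A.~and Lacaille, J.~(2026). Approximate full conformal prediction in an RKHS. arXiv:2601.13102.

\item{} Romano, Y., Patterson, E.~and Cand\`es, E.J.~(2019). Conformalized quantile regression. \emph{Advances in Neural Information Processing Systems}~32.

\item{} Vovk, V.~(2017). Universally consistent predictive distributions. arXiv:1708.01902.

\item{} Vovk, V., Gammerman, A.~and Shafer, G.~(2005). \emph{Algorithmic Learning in a Random World}. Springer: New York.

\item{} Vovk, V., Nouretdinov, I., Manokhin, V.~and Gammerman, A.~(2017). Conformal predictive distributions with kernels. arXiv:1710.08894.

\item{} Vovk, V., Shen, J., Manokhin, V.~and Xie, M.~(2019). Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning}~108, 445--474.

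\item{} Wendt, P.D., Coyle, E.J.~and Gallagher, N.C.~(1986). Stack filters. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}~34, 898--911.

\end{description}

\end{document}
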